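\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assu}{Assumption}

\def\bbR{\mathbb{R}}
\def\bbE{\mathbb{E}}
\def\cH{\mathcal{H}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\jet}{jet}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Err}{Err}

\title{Disentangling Causes from Their Deterministic Effects\\ without Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that causally related factors can be disentangled without labels even when some of them are exact functions of the others, as a shadow is of an object and a light. Such factors outnumber the degrees of freedom of the data, a case that existing label-free guarantees exclude. For additive generators we find the exact amount of nonlinearity that is needed. Suppose that $c$ structural equations are noiseless and that no factor is locally determined by a single other one. If the first $N$ derivatives of the components of the generator are linearly independent, with $N=2$ for $c=0$, $N=4$ for $c=1$ and $N=c^2+c+1$ for $c\ge2$, then every smooth additive autoencoder of minimal width that reconstructs the data is disentangled. With $N-1$ derivatives the statement is false. The threshold does not depend on the number of factors, and we also determine it when any $r$ factors can vary jointly. Only one observational distribution is used, and nothing about the causal graph needs to be known. We extend the guarantee to interacting factors, and to nonsmooth mechanisms with stochastic encoders. We also prove consistency uniformly in the noise level and characterize the unseen interventions that are generated correctly.
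\end{abstract}

\noindent\textbf{Keywords:} disentanglement, causality, identifiability, deterministic mechanisms, additive decoders

\section{Introduction}

Let an observation $x=G(\xi)\in\bbR^d$ be generated from factors $\xi=(\xi_1,\dots,\xi_m)$, and let the factors be the solution $\xi=F(\epsilon)$ of a structural causal model (SCM) with exogenous noise $\epsilon$. Causal disentanglement asks for an encoder whose coordinates recover the factors one by one, so that a cause is separated from its effects. It also asks for a decoder that still produces the right observation after one of these coordinates has been changed. Neither is possible without supervision or restrictions on the model \citep{locatello2019}.

The DEAR method of \citet{shen2022} uses supervision. It trains a bidirectional generative model with an SCM prior, given labels for every factor of interest and at least their causal order. At the population level the labels alone determine the encoder, and the authors point out that their guarantee falls short of general provable disentanglement. They ask for weaker supervision and for a way to do without the causal order. They also observe that their decoder can render configurations that violate the structural equations, without a theorem that says when this should be expected.

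Later work removed the labels by restricting the generator, for example to a sum of one term per factor \citep{lachapelle2023,brady2025,matthes2025}. These results allow dependent factors, but the factors must fill an open subset of $\bbR^m$. In causal terms, every effect must have noise of its own. The Pendulum scene used by \citet{shen2022} shows how strong this requirement is. The angles of a pendulum and of a light determine the length and the position of a shadow, so before artificial noise is added there are four factors on a two-dimensional data manifold. Two latent variables are enough for an unrestricted decoder, and no factor can ever move while the others stay fixed. Adding a little noise restores the hypotheses of the known theorems, but entangled solutions can then remain almost optimal (Section~\ref{sec:unid}).

We show that an effect needs no noise of its own in order to be identified. Noise can be traded for nonlinearity of the generator, and we determine the trade exactly. The idea is to replace the tangent spaces of the data manifold by the spaces spanned by its derivatives up to order $N$. The first see only the degrees of freedom. The dimension of the second grows like $mN$, and this leaves an autoencoder with $m$ latent variables no room for any variable other than the true factors.

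The contributions of the paper are the following.
\begin{itemize}
\item We prove that additive autoencoders disentangle deterministically related factors without labels, interventions or graph information (Theorem~\ref{thm:main}). The required order of nonlinearity is an explicit number $N^*(c,r)$, and it is optimal for all values of the parameters (Proposition~\ref{prop:lower}).
\item We extend identifiability to multidimensional objects and to generators with interactions among any $q$ factors. For the latter it is enough that any $q+1$ factors can vary jointly (Theorem~\ref{thm:inter}).
\item For analytic decoders we remove all regularity assumptions on the mechanisms and the encoder, with the same threshold (Theorem~\ref{thm:rough}). This gives consistency uniformly in the noise level (Theorem~\ref{thm:cons}).
\item We show that an unseen intervention is guaranteed to be generated correctly if and only if it respects the additive conservation laws of the SCM (Proposition~\ref{prop:unseen}).
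\end{itemize}

\medskip\noindent\textbf{Notation}\ \
We write $[m]=\{1,\dots,m\}$, $t_+=\max(t,0)$, and $\xi_S=(\xi_i)_{i\in S}$. The differential $du$ of a function at a point is regarded as a linear form, and $(du)^t$ as a homogeneous polynomial. For integers $c\ge0$ and $r\ge2$ let
\begin{equation}\label{eq:threshold}
\kappa_r(c)=\sum_{t\ge0}\big(c-t(r-1)\big)_+,
\qquad
N^*(c,r)=1+\max\big\{\kappa_r(c+1),\ 2\kappa_r(c)\big\}.
\end{equation}

\medskip\noindent\textbf{Roadmap}\ \
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:setting} sets up the problem and gives the lower bound. Section~\ref{sec:main} contains the positive results, Section~\ref{sec:example} applies them to the Pendulum mechanisms, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{app:proofs}.

\section{Related work}\label{sec:related}

\textbf{Causal disentanglement with additional information.}
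CausalVAE \citep{yang2021} and DEAR \citep{shen2022} use labels of the factors. Other guarantees use auxiliary variables \citep{khemakhem2020}, paired observations \citep{brehmer2022} or several environments \citep{kugelgen2023,ng2026}. They restrict the generator far less than we do. In return they need more than one unlabeled distribution, and the label-free ones work with factors that have a joint density.

\medskip\noindent\textbf{Disentanglement through structured generators.}
The closest work is that of \citet{lachapelle2023}. They identify additive generators whose first and second derivatives are linearly independent, provided that the support of the factors is the closure of an open set. Our nonlinearity condition is the higher-order version of theirs, and our use of connected level sets to pass from local to global statements also follows them. The case $c=0$ of Theorem~\ref{thm:main} is essentially their theorem for scalar blocks. \citet{brady2025} allow polynomial interactions between blocks under the same support condition, and \citet{matthes2025} unify several such criteria on open supports. \citet{wiedemer2024} treat convex supports and slots that act on disjoint pixels. All of these arguments differentiate along each factor separately, which cannot be done within the support once a mechanism is deterministic. To our knowledge, no earlier label-free theorem covers such mechanisms.

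\medskip\noindent\textbf{Uniqueness of superpositions.}
Recent work proves that a point of a sum of generically embedded manifolds has a unique decomposition when the manifolds are given \citep{features2026}, and that shallow Kolmogorov--Arnold networks are identifiable from their input--output map \citep{kan2026}. In our problem neither the summands nor the inputs are observed.

\medskip\noindent\textbf{Web geometry.}
Identities $\sum_i a_i(\xi_i)=0$ among functions on a manifold are known as abelian relations. \citet{bol1932} and Chern bounded their number by looking at leading Taylor terms, and Abel's theorem shows that the bounds are attained; see \citet{chern1978} and \citet{pereira2015}. The number $\kappa_r(c)$ is Castelnuovo's bound on the genus of a nondegenerate curve of degree $c+r$ in projective $r$-space. Lemmas~\ref{lem:laws} and~\ref{lem:roots} are versions of these classical facts. The first inequality of Lemma~\ref{lem:powers} is also known in the language of products of codes \citep{randriam2015}, and counting Taylor coefficients to exclude superpositions goes back to \citet{ostrowski1920}. We prove all three lemmas in the form we need. Our contribution is the identifiability theory built on them, where the competing latent variables are unknown and may be degenerate, and where a second obstruction, folding, enters the exact threshold.

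\section{Problem setting}\label{sec:setting}

This section describes the data and the learner, and then shows how much nonlinearity any positive result must assume.

\subsection{Generative model}

The noise $\epsilon$ takes values in a connected open set $\Omega\subseteq\bbR^p$ and gives positive probability to every nonempty open subset of $\Omega$. Its coordinates may be dependent. We regard the factors as functions on $\Omega$, so that $F=(\xi_1,\dots,\xi_m)$.

\begin{assu}\label{ass:scm}
The map $F$ is $C^N$, and there are integers $c\ge0$ and $2\le r\le m-c$ such that:
\begin{enumerate}
\item[(i)] at every point, $d\xi_1,\dots,d\xi_m$ span a space of dimension at least $m-c$;
\item[(ii)] at every point, any $r$ of them are linearly independent;
\item[(iii)] the level sets of each $\xi_i$ in $\Omega$ are connected.
\end{enumerate}
\end{assu}

Condition (i) holds in an acyclic SCM if all but $c$ of the equations depend on their own noise variable with nonzero derivative. Thus $c$ counts the deterministic effects, and earlier work treats $c=0$. Condition (ii) says that any $r$ factors can vary jointly. Its weakest form, $r=2$, cannot simply be dropped: if $\xi_2$ is a function of $\xi_1$, then one latent variable can carry both.

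Let $I_i=\xi_i(\Omega)$, which is an open interval, and let $I=\prod_iI_i$. Except in Section~\ref{sec:inter}, the generator is \emph{additive}:
\[
G(s)=g_1(s_1)+\dots+g_m(s_m),\qquad g_i\in C^N(I_i,\bbR^d).
\]

\begin{definition}[Nonlinearity of order $N$]\label{def:nonlinear}
The generator is nonlinear of order $N$ if, for every $s\in F(\Omega)$, the $mN$ vectors $g_i^{(t)}(s_i)$ with $i\in[m]$ and $t\in[N]$ are linearly independent.
\end{definition}

This requires $d\ge mN$. For $N=2$ it is the sufficient nonlinearity of \citet{lachapelle2023}.

\subsection{Unsupervised objective}

The learner chooses an encoder $E$ with values in $\bbR^k$ and an additive decoder $H(z)=\sum_{j=1}^kh_j(z_j)$. We call $(E,H)$ a \emph{perfect autoencoder of width $k$} if $E$ is $C^N$ near the data, $H$ is $C^N$ on an open box containing the codes, and $H(E(x))=x$ almost surely.

This covers the DEAR objective with its supervised term removed, for such encoders and decoders. The remaining term is the KL divergence between the laws of $(x,E(x))$ and $(H(z),z)$, where $z$ follows the prior. If it vanishes then $H(E(x))=x$ almost surely, whatever the prior is.

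We use the notion of disentanglement of \citet{shen2022}, with the permutation that is unavoidable when there are no labels.

\begin{definition}[Disentanglement]\label{def:dis}
An encoder of width $m$ is disentangled if there are a permutation $\pi$ of $[m]$ and one-to-one functions $\phi_i$ such that $E(G(s))_{\pi(i)}=\phi_i(s_i)$ for all $s\in F(\Omega)$ and $i\in[m]$.
\end{definition}

\subsection{Unidentifiability below the threshold}\label{sec:unid}

One deterministic effect already defeats the second-order condition. Let $\xi_3=\xi_1+\xi_2$ and $G(\xi)=(\xi_1,\xi_1^2,\xi_2,\xi_2^2,\xi_3,\xi_3^2)$. The entangled code $z=(\xi_1,\xi_2,\xi_1-\xi_2)$ is decoded without error by the additive map
\[
H(z)=\big(z_1,\ z_1^2,\ z_2,\ z_2^2,\ z_1+z_2,\ 2z_1^2+2z_2^2-z_3^2\big).
\]
If the factors are bounded and noise of size $\sigma$ is added to $\xi_3$, the same autoencoder has error $O(\sigma)$. So second-order nonlinearity gives no guarantee that is uniform in the noise level. The next result shows how far such failures extend.

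\begin{proposition}[Lower bound]\label{prop:lower}
Let $c\ge0$ and $2\le r\le m-c$. There are an analytic $F$ satisfying Assumption~\ref{ass:scm}, an analytic additive generator that is nonlinear of order $N^*(c,r)-1$, and an analytic perfect autoencoder of width $m$ that is not disentangled.
\end{proposition}

The two terms in \eqref{eq:threshold} correspond to two different failures. Up to order $\kappa_r(c+1)$, a latent variable can \emph{mix} several factors. Up to order $2\kappa_r(c)$, it can \emph{fold} a factor, storing a two-to-one function of it and leaving the decoder to recover the rest from the other factors.

\section{Causal disentanglement without labels}\label{sec:main}

We first match the lower bound in Section~\ref{sec:ident}. Sections~\ref{sec:inter} and~\ref{sec:rough} relax additivity and smoothness. Section~\ref{sec:unseen} treats unseen interventions, and Section~\ref{sec:cons} treats approximate reconstruction and finite samples.

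\subsection{Identifiability}\label{sec:ident}

\begin{theorem}[Identifiability]\label{thm:main}
Let $N=N^*(c,r)$, let Assumption~\ref{ass:scm} hold, and let $G$ be additive and nonlinear of order $N$. Then every perfect autoencoder has width at least $m$. Every perfect autoencoder of width $m$ is disentangled, and the functions $\phi_i$ are $C^N$ with nowhere vanishing derivative.
\end{theorem}

By Proposition~\ref{prop:lower}, $N^*(c,r)$ is the smallest order for which this holds. Table~\ref{tab:threshold} lists some values. No nonlinearity or invertibility is required of the learned decoder.

\begin{table}[h]
\centering
\begin{tabular}{lccccccc}
\toprule
Deterministic effects $c$ & 0 & 1 & 2 & 3 & 4 & 5 & any $c\ge2$\\
\midrule
$r=2$ & 2 & 4 & 7 & 13 & 21 & 31 & $c^2+c+1$\\
$r\ge c+2$ & 2 & 3 & 5 & 7 & 9 & 11 & $2c+1$\\
\bottomrule
\end{tabular}
\caption{The exact order of nonlinearity $N^*(c,r)$. The column $c=0$ was known.}\label{tab:threshold}
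\end{table}

The proof is a dimension count. At any point, the derivatives of $G\circ F$ of orders $1$ to $N$ span a space whose dimension lies between $mN-\kappa_r(c)$ and $mN$. Dividing by $N$ and rounding up therefore gives the number of factors. Each latent variable of an additive decoder accounts for at most $N$ of these dimensions, so a decoder of width $m$ has very few to spare. A folded latent variable wastes at least $N/2$ of them. A mixed one would force the decoder to account for almost $(m+1)N$.

Conditional independences and functional dependences are unchanged by the maps $\phi_i$. Any causal discovery method based on them can therefore be applied to the codes as if the factors had been observed. Labels are needed only to name the coordinates and to fix their scales.

\subsection{Interacting factors}\label{sec:inter}

Let $\cS$ be a family of $b$ subsets of $[m]$, each of size $q$, and consider
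\[
G(s)=\sum_{S\in\cS}g_S(s_S).
\]
Disjoint sets describe objects with $q$ attributes each. Overlapping sets describe interactions such as occlusion. In particular, if $\cS$ consists of all $q$-element sets, every generator in which each pixel depends on at most $q$ factors has this form. We call $G$ nonlinear of order $N$ if, at every point of $F(\Omega)$, the derivatives $\partial^\alpha G$ with $1\le|\alpha|\le N$ and with $\alpha$ supported in a member of $\cS$ are linearly independent. The decoder is now $H(z)=\sum_{T\in\cT}h_T(z_T)$, where $\cT$ is any family of $b$ subsets of $[k]$ of size $q$. All maps are $C^N$.

\begin{theorem}[Interactions]\label{thm:inter}
Suppose that at every point of $\Omega$ the spaces $U_S=\spn\{d\xi_i:i\in S\}$, $S\in\cS$, are $q$-dimensional and pairwise distinct. Let $G$ be nonlinear of order $N>qb(b-1)$, and let $H(E(x))=x$ almost surely.
\begin{enumerate}
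\item[(a)] There is a bijection $\pi:\cS\to\cT$ such that, near every point of $\Omega$, the block $E(x)_{\pi(S)}$ is the image of $\xi_S$ under a $C^N$ diffeomorphism.
\item[(b)] If $k=m$, both $\cS$ and $\cT$ consist of all $q$-element subsets of $[m]$, and Assumption~\ref{ass:scm} holds with $r\ge q+1$, then $E$ is disentangled.
\end{enumerate}
\end{theorem}

In part (a), two objects may share all but one of their degrees of freedom. In part (b), $q+1$ cannot be lowered to $q$. If the data manifold is a $q$-dimensional patch, any chart of it is a perfect encoder for a decoder with a single term. We do not claim that the bound on $N$ in this theorem is optimal.

\subsection{Arbitrary mechanisms and stochastic encoders}\label{sec:rough}

We return to additive generators. When $G$ and $H$ are analytic, Assumption~\ref{ass:scm} can be replaced by a condition on marginal distributions. The factors and the code are then just two random vectors on one probability space. Mechanisms may be discontinuous, the support may be disconnected, and the encoder may be random. Since continuity no longer ties different regions together, we use a global form of Definition~\ref{def:nonlinear}.

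\begin{assu}\label{ass:global}
Each $g_i$ is real analytic on an open interval $I_i$. The spaces $V_i=\spn\{g_i'(s):s\in I_i\}$ are linearly independent. For each $i$, any $N^*(c,r)+1$ distinct points of $I_i$ have affinely independent images under $g_i$.
\end{assu}

\begin{theorem}[Identifiability without regularity]\label{thm:rough}
Let $2\le r\le m-c$ and let Assumption~\ref{ass:global} hold. Let $\xi$ be a random vector in $\prod_iI_i$ such that every $r$ of its coordinates have a joint density and some $m-c$ of them have a joint density. Let $H$ be additive and real analytic on an open box in $\bbR^m$, and let $z$ be a random vector in that box with $H(z)=G(\xi)$ almost surely. Then there are a permutation $\pi$ and Borel functions $\psi_i$ such that
\[
\xi_i=\psi_i(z_{\pi(i)})\quad\text{almost surely},\qquad i\in[m].
\]
Conversely, $z_{\pi(i)}$ lies almost surely in a discrete set that depends only on $\xi_i$.
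\end{theorem}

Taking $r=2$ and $c=m-2$, one generator serves all distributions in which each \emph{pair} of factors has a density. The discrete ambiguity in the last sentence is unavoidable, since a decoder may ignore the sign of a latent variable. The threshold is again optimal; see the end of Appendix~\ref{app:lower}.

\subsection{Generation under unseen interventions}\label{sec:unseen}

An intervention on a deterministic effect typically leads to a configuration $s\in I$ outside $F(\Omega)$. A disentangled autoencoder is \emph{correct at $s$} if it decodes the code $z_{\pi(i)}=\phi_i(s_i)$ to $G(s)$. An \emph{additive conservation law} is a function $a(s)=\sum_ia_i(s_i)$ on $I$, with $a_i\in C^N(I_i)$, that vanishes on $F(\Omega)$. These functions form a vector space $\cR$.

\begin{proposition}[Unseen interventions]\label{prop:unseen}
In the setting of Theorem~\ref{thm:main}, $\dim\cR\le\kappa_r(c)$. Suppose that a perfect autoencoder of width $m$ exists.
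\begin{enumerate}
\item[(a)] All such autoencoders are correct at $s\in I$ if and only if $a(s)=0$ for every $a\in\cR$.
\item[(b)] There are $\dim\cR$ configurations such that every such autoencoder that is correct at them is correct on all of $I$. No smaller set of configurations has this property.
\end{enumerate}
\end{proposition}

If there is no conservation law, all interventions are rendered correctly, although the training data may occupy a null set of $I$. Otherwise, what is missing is supplied by at most $c(c+1)/2$ single images with known codes.

\subsection{Consistency}\label{sec:cons}

Fix a generator satisfying Assumption~\ref{ass:global}, a compact box $K\subset\prod_iI_i$ and a constant $B$. Let $\cP$ be the set of laws on $K$ under which every $r$ factors, and some $m-c$ factors, have a joint density bounded by $B$. This class sets no lower bound on the noise of the other $c$ factors.

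Let $\cH$ be a set of additive decoders on $[0,1]^m$ that is compact in the uniform norm, each member being analytic on a neighborhood of $[0,1]^m$. Sums of tanh networks with a fixed architecture and weights in a compact set are an example. We measure the failure of disentanglement by
\[
\Err_L(\xi,z)=\min_\pi\ \inf_{\psi_1,\dots,\psi_m}\ \sum_{i=1}^m\bbE\big|\xi_i-\psi_i(z_{\pi(i)})\big|,
\]
where the $\psi_i$ range over $L$-Lipschitz functions. Let $l_H(x)=\min_{z\in[0,1]^m}\|x-H(z)\|$.

\begin{theorem}[Consistency]\label{thm:cons}
For every $\gamma>0$ there are positive constants $\delta$, $L$ and $C$ such that the following holds whenever the law of $\xi$ is in $\cP$.
\begin{enumerate}
\item[(a)] If $H\in\cH$ and $z$ is a random vector in $[0,1]^m$ with $\bbE\|G(\xi)-H(z)\|\le\delta$, then $\Err_L(\xi,z)\le\gamma$.
\item[(b)] Suppose that $\min_{H\in\cH}\bbE\,l_H(x)\le\delta/2$. Let $\hat H\in\cH$ minimize the average of $l_H$ over $n$ independent observations, and let $\hat E(x)$ be a Borel choice of a code attaining $l_{\hat H}(x)$. Then, with probability at least $1-Ce^{-n/C}$ over the sample, $\Err_L(\xi,\hat E(x))\le\gamma$ for a fresh observation $x=G(\xi)$.
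\end{enumerate}
\end{theorem}

\noindent\textbf{Remark.}
The constants do not depend on the mechanisms or on the encoder. This is the uniformity that fails in the example of Section~\ref{sec:unid}. The proof is by compactness and gives no explicit dependence of $\delta$ on $\gamma$.

\section{Example}\label{sec:example}

The noiseless Pendulum equations of \citet{shen2022} simplify to
\[
\xi_3=9.5\,(\sin\xi_1+v\cos\xi_1),\qquad \xi_4=10+\tfrac12\xi_3-11v,\qquad v=\cot\xi_2,
\]
with $\xi_1\in(\pi/4,\pi/2)$ and $v>1$. In the coordinates $(\xi_1,v)$, the partial derivatives of $\xi_3$ have signs $(-,+)$ and those of $\xi_4$ have signs $(-,-)$. Also $d\xi_3\wedge d\xi_4=-11\,d\xi_3\wedge dv\ne0$. So any two of the four differentials are independent, and monotonicity makes the level sets connected. Assumption~\ref{ass:scm} holds with $c=r=2$, and the threshold is $N^*=7$.

As a simple generator, draw each factor as a spot $s\mapsto(e^{-(s-y_a)^2})_{a=1}^8$ on its own row of eight distinct pixel positions $y_a$. Its derivatives of orders $0$ to $7$ are independent, because they are the Gaussian times polynomials of degrees $0$ to $7$. Hence 32 pixels identify all four factors from a two-dimensional family of unlabeled images. The equation for $\xi_4$ is an additive conservation law. By Proposition~\ref{prop:unseen}, images that violate it are not determined by noiseless observational data, and at most three further images determine all of them.

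We do not claim that the renderer of the benchmark is additive in these four factors. A shadow drawn as the difference of two soft edges is instead additive in its two endpoints, one of which depends only on the light. For such a renderer the natural factors are the two angles and the moving endpoint, and order $N^*(1,2)=4$ suffices.

\section{Conclusion}\label{sec:conclusion}

We showed that causes can be separated from their deterministic effects using only unlabeled observations. For additive generators the order of nonlinearity needed is exactly $N^*(c,r)$, and mixing and folding are the two obstructions below it. The guarantee extends to interactions of bounded order, and in the analytic additive case it holds uniformly as the noise in the mechanisms vanishes.

Several questions remain. The exact threshold for interacting factors is unknown, as is the best rate in Theorem~\ref{thm:cons}. Our results concern models with zero or small reconstruction error and do not say whether gradient descent finds them. Finally, we identify the causal variables and not the directions of the edges, which in general require further assumptions even when the variables are observed.

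\appendix

\section{Proofs}\label{app:proofs}

\subsection{Preliminaries}

We begin with a fact about powers of linear forms, turn it into a bound on Taylor polynomials, and construct examples that attain the bound.

\begin{lemma}\label{lem:powers}
Let $\ell_1,\dots,\ell_m$ be linear forms on $\bbR^p$ that span a space of dimension at least $m-c$, any $r\ge2$ of which are independent. Then $\ell_1^t,\dots,\ell_m^t$ are independent for $t>c$, and
\[
\sum_{t=1}^N\dim\spn\{\ell_1^t,\dots,\ell_m^t\}\ \ge\ mN-\kappa_r(c).
\]
If $\ell_0\ne0$ is a linear form proportional to none of them, then
\[
\sum_{t=1}^N\dim\spn\{\ell_0^t,\ell_1^t,\dots,\ell_m^t\}\ \ge\ (m+1)N-\kappa_r(c+1).
\]
\end{lemma}

\begin{proof}
For either family let $R_t=\{a:\sum_ia_i\ell_i^t=0\}$. The dimension of $R_1$ is at most $c$ for the first family and at most $c+1$ for the second. All claims follow once we show
\begin{equation}\label{eq:drop}
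\dim R_{t+1}\le\big(\dim R_t-(r-1)\big)_+\qquad(t\ge1).
\end{equation}
For $v\in\bbR^p$ put $v*a=(\ell_i(v)a_i)_i$. Differentiating along $v$ shows that $v*R_{t+1}\subseteq R_t$.

Suppose $e=\dim R_{t+1}\ge1$. Choose a set $Y$ of $e-1$ indices such that the restriction $R_{t+1}\to\bbR^Y$ is onto, and let $a\ne0$ lie in its kernel. Taking $v$ with all $\ell_i(v)\neq0$ shows that the restriction $R_t\to\bbR^Y$ is also onto. Its kernel contains $\{v*a:v\in\bbR^p\}$, whose dimension is the rank $\nu$ of $\{\ell_i:a_i\ne0\}$. Hence $\dim R_t\ge e-1+\nu$, and it remains to show $\nu\ge r$.

If $\nu<r$, then fewer than $r$ of $\ell_1,\dots,\ell_m$ occur in $a$. They are independent, and so are their powers. Thus $\ell_0$ must occur, and $\ell_0^{t+1}=\sum_ib_i\ell_i^{t+1}$ with independent $\ell_i$ and some $b_j\ne0$. Differentiate $t$ times along a vector on which $\ell_j$ equals one and the other $\ell_i$ in the sum vanish. This shows that $\ell_j$ is a multiple of $\ell_0$, a contradiction.
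\end{proof}

Fix $\omega\in\Omega$. For $u\in C^N(\Omega)$ let $\jet(u)$ be the Taylor polynomial of degree $N$ of $u-u(\omega)$ at $\omega$, and put
\[
J(u)=\spn\big\{\jet\big((u-u(\omega))^t\big):t\in[N]\big\}.
\]
By the chain rule, $\jet(f\circ u)\in J(u)$ for every $C^N$ function $f$. Clearly $\dim J(u)\le N$. If $du=0$ at $\omega$, the powers with $2t>N$ have zero jet, so $\dim J(u)\le N/2$. The jet of $(u-u(\omega))^t$ equals $(du)^t$ plus terms of higher degree. Filtering by order of vanishing therefore gives, for any finite family of functions $u_i$,
\begin{equation}\label{eq:graded}
\dim\sum_iJ(u_i)\ \ge\ \sum_{t=1}^N\dim\spn\{(du_i)^t\}_i.
\end{equation}

\begin{lemma}\label{lem:laws}
Under Assumption~\ref{ass:scm} with $N=N^*(c,r)$, we have $\dim\cR\le\kappa_r(c)$.
\end{lemma}

\begin{proof}
Let $a=\sum_ia_i\in\cR$. The $mN$ numbers $a_i^{(t)}(\xi_i(\omega))/t!$, $t\in[N]$, are the coefficients of a linear relation among the $mN$ vectors that span $\sum_iJ(\xi_i)$. By \eqref{eq:graded} and Lemma~\ref{lem:powers}, such relations form a space of dimension at most $\kappa_r(c)$. It remains to show that $a=0$ if all these numbers vanish.

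Note that $N\ge\kappa_r(c+1)+1\ge c+2$. Let $y$ be the $C^1$ vector function on $\Omega$ with entries $a_i^{(t)}\circ\xi_i$, for $i\in[m]$ and $1\le t<N$. Differentiating $\sum_ia_i\circ\xi_i=0$ a total of $N$ times expresses $\sum_ia_i^{(N)}(\xi_i)(d\xi_i)^N$ as a linear function of $y$ with continuous coefficients. The forms $(d\xi_i)^N$ are independent by Lemma~\ref{lem:powers}, so each $a_i^{(N)}(\xi_i)$ is such a function of $y$ too. Hence $y$ solves a homogeneous linear differential equation along every segment in $\Omega$. Since $y(\omega)=0$ and $\Omega$ is connected, $y=0$. So every $a_i$ is constant on $I_i$, and $a=0$.
\end{proof}

\begin{lemma}\label{lem:roots}
Let $e\ge1$ and $r\ge2$. Near $0\in\bbR^r$ there are analytic functions $u_1,\dots,u_{r+e}$, any $r$ of which have independent differentials, with the following property. There are $\kappa_r(e)$ linearly independent polynomials $f$ without constant term for which $\sum_if(u_i)$ is constant.
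\end{lemma}

\begin{proof}
Let $P$ be a polynomial of degree $r+e$ with simple real roots, and let $A_\epsilon(u)=\sum_{l=0}^{r-1}\epsilon_lu^l$. For small $\epsilon$ the roots $u_i(\epsilon)$ of $P-A_\epsilon$ are real, simple and analytic. The gradient of $u_i$ is a nonzero multiple of $(1,u_i,\dots,u_i^{r-1})$, so any $r$ gradients are independent.

Integrate over a large circle on which $|A_\epsilon|<|P|$. The residue theorem and integration by parts give
\[
\sum_if(u_i(\epsilon))-\sum_if(u_i(0))
=\frac1{2\pi\mathrm i}\oint f\,d\log\Big(1-\frac{A_\epsilon}P\Big)
=\sum_{t\ge1}\frac1{2\pi\mathrm i\,t}\oint f'\,\frac{A_\epsilon^t}{P^t}\,du .
\]
So it suffices to impose the real linear conditions
\[
\frac1{2\pi\mathrm i}\oint f'(u)\,u^lP(u)^{-t}\,du=0\qquad(t\ge1,\ 0\le l\le t(r-1)).
\]
Let $T$ be the number of positive terms in the sum defining $\kappa_r(e)$, and take $\deg f\le T(e+1)-1$. The integrand has degree at most $(T-t)(e+1)-2$, so the conditions with $t\ge T$ hold automatically. The solutions without constant term therefore form a space of dimension at least
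\[
T(e+1)-1-\sum_{t=1}^{T-1}\big(t(r-1)+1\big)=\sum_{t=0}^{T-1}\big(e-t(r-1)\big)=\kappa_r(e).\qedhere
\]
\end{proof}

We also use two elementary facts. First, linearly independent analytic functions on an interval have a Wronskian that vanishes only on a discrete set. Second, if $u$ is $C^2$ and $du\ne0$ at $\omega$, then the level sets of $u$ in any small enough ball around $\omega$ are connected. To see this, complete $u$ to a chart $\Phi$. The function $\|\Phi^{-1}(\cdot)-\omega\|^2$ is convex near $\Phi(\omega)$, so small balls have convex images, and the level sets become hyperplane sections of these images.

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\begin{proof}
We give one example with $N=\kappa_r(c+1)$ and, for $c\ge1$, one with $N=2\kappa_r(c)$. The larger of these numbers is $N^*(c,r)-1$.

In both examples $\epsilon=(\epsilon',\epsilon'')\in\bbR^r\times\bbR^{m-c-r}$. The factors $\xi_1,\dots,\xi_{c+r}$ are functions of $\epsilon'$ taken from Lemma~\ref{lem:roots}, and the remaining factors are the coordinates of $\epsilon''$. Conditions (i) and (ii) of Assumption~\ref{ass:scm} follow. The generator is
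\[
G(s)=\big(g(s_1),\chi(s_2),\dots,\chi(s_m)\big)\in\bbR^{mN},\qquad\chi(s)=(s,s^2,\dots,s^N).
\]
We will choose a point $\omega$, an analytic curve $g$ whose first $N$ derivatives are independent at $\xi_1(\omega)$, and an analytic function $\eta_1$, such that $g(\xi_1)$ is an additive polynomial function of the code $\eta=(\eta_1,\xi_2,\dots,\xi_m)$. Then $G\circ F=H\circ\eta$ for an additive polynomial $H$.

Let $\epsilon$ be uniform on a small ball $\Omega$ around $\omega$. Then (iii) holds and $G$ is nonlinear of order $N$. The map $G\circ F$ is an analytic immersion, so for small $\Omega$ it has an analytic left inverse defined near the data. Composing this inverse with $\eta$ gives a perfect encoder.

\medskip\noindent\textbf{Mixing.}
Let $N=\kappa_r(c+1)$. Apply Lemma~\ref{lem:roots} with $e=c+1$, call the functions $\eta_1,\xi_1,\dots,\xi_{c+r}$, and let $g=(f_1,\dots,f_N)$ consist of the polynomials. Choose $\omega$ so that the Wronskian of $f_1',\dots,f_N'$ is nonzero at $\xi_1(\omega)$. We have
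\[
g(\xi_1)=\mathrm{const}-g(\eta_1)-\sum_{i=2}^{c+r}g(\xi_i),
\]
as required. The form $d\eta_1$ is proportional to no $d\xi_i$, so $\eta_1$ is not a function of any single factor.

\medskip\noindent\textbf{Folding.}
Let $\rho=\kappa_r(c)$ and $N=2\rho$. Apply Lemma~\ref{lem:roots} with $e=c$ to obtain $\xi_1,\dots,\xi_{c+r}$ and $f=(f_1,\dots,f_\rho)$. Choose $\omega$ so that the Wronskian of the $f_l'$ is nonzero at $s_0=\xi_1(\omega)$. After subtracting constants and changing basis, $f_l(s_0+y)=y^l+O(y^{\rho+1})$. For $\tau>0$ define $w$ near $s_0$ by $w(s_0+\tau y)=y^2/(1-y)$, and put
\[
g=(f_1,\dots,f_\rho,w,w^2,\dots,w^\rho),\qquad\eta_1=w(\xi_1).
\]
Since $f(\xi_1)=\mathrm{const}-\sum_{i=2}^{c+r}f(\xi_i)$, the vector $g(\xi_1)$ is an additive polynomial function of $\eta$.

We claim that for small $\tau$ the first $2\rho$ derivatives of $g$ are independent at $s_0$. As $\tau\to0$, the polynomial $\tau^{-l}f_l(s_0+\tau y)$ tends to $y^l$. So it suffices to show that the functions $y^l$ and $(y^2/(1-y))^l$, $l\in[\rho]$, are independent modulo $y^{2\rho+1}$. Suppose $P_1(y)+P_2(y^2/(1-y))=O(y^{2\rho+1})$, where $P_1$ and $P_2$ have degree at most $\rho$ and no constant term. Multiplying by $(1-y)^\rho$ gives a polynomial of degree at most $2\rho$, which must be zero. The pole at $y=1$ forces $P_2=0$, and then $P_1=0$. This proves the claim.

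The function $w$ is two-to-one near $s_0$. So no coordinate of $\eta$ determines $\xi_1$, and the encoder is not disentangled.
\end{proof}

These examples also show that Assumption~\ref{ass:global} cannot be stated with one point fewer. The spaces $V_i$ are independent. On short intervals, any $N+1$ points of each curve are affinely independent, since their divided differences are close to the first $N$ Taylor coefficients. Yet $\xi_1$ is not almost surely a function of any one latent variable.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\eta=E\circ G\circ F$. By continuity, perfect reconstruction gives
\begin{equation}\label{eq:identity}
\sum_{i=1}^mg_i(\xi_i)=\sum_{j=1}^kh_j(\eta_j)\quad\text{on }\Omega.
\end{equation}
From here on we use only \eqref{eq:identity} and the fact that $\eta$ is $C^N$.

Fix $\omega\in\Omega$, $i\in[m]$ and $t\in[N]$. By Definition~\ref{def:nonlinear} there is $\lambda\in\bbR^d$ with $\lambda^\top g_i^{(t)}(\xi_i(\omega))=t!$ that annihilates the other $mN-1$ derivative vectors. Then $\jet(\lambda^\top G\circ F)=\jet((\xi_i-\xi_i(\omega))^t)$. By \eqref{eq:identity}, this jet lies in $\sum_jJ(\eta_j)$. Hence
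\begin{equation}\label{eq:inclusion}
\sum_{i=1}^mJ(\xi_i)\ \subseteq\ W:=\sum_{j=1}^kJ(\eta_j),
\qquad\text{and so}\qquad
\dim W\ge mN-\kappa_r(c)
\end{equation}
by \eqref{eq:graded} and Lemma~\ref{lem:powers}. Since $\dim W\le kN$ and $\kappa_r(c)<N$, we get $k\ge m$. Now let $k=m$.

\medskip\noindent\textbf{Step I (no folding).}
If $d\eta_j=0$ at $\omega$, then $\dim W\le mN-N/2$. By \eqref{eq:inclusion} this gives $N\le2\kappa_r(c)$, contrary to \eqref{eq:threshold}. So no $d\eta_j$ vanishes anywhere.

\medskip\noindent\textbf{Step II (no mixing).}
Suppose that $d\eta_j$ is proportional to no $d\xi_i$ at $\omega$. The space $W$ contains $J(\eta_j)$ and all the $J(\xi_i)$. So \eqref{eq:graded} and the second inequality of Lemma~\ref{lem:powers} give
\[
mN\ge\dim W\ge(m+1)N-\kappa_r(c+1).
\]
Thus $N\le\kappa_r(c+1)$, again contrary to \eqref{eq:threshold}.

\medskip\noindent\textbf{Step III (global form).}
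Fix $j$. The $m$ sets $\{d\eta_j\wedge d\xi_i=0\}$ are closed in $\Omega$. They cover $\Omega$ by Step II, and they are disjoint by Step I and condition (ii). As $\Omega$ is connected, one of them, with index $i=\sigma(j)$, is all of $\Omega$. Then $\eta_j$ is locally constant on the level sets of $\xi_{\sigma(j)}$, and hence constant on them by (iii). So $\eta_j=\varphi_j(\xi_{\sigma(j)})$. Since $\xi_{\sigma(j)}$ is a submersion, $\varphi_j$ is $C^N$. By Step I its derivative never vanishes, so it is strictly monotone on the interval $I_{\sigma(j)}$.

Finally, $J(\eta_j)\subseteq J(\xi_{\sigma(j)})$. If $\sigma$ were not onto we would have $\dim W\le(m-1)N$, contrary to \eqref{eq:inclusion}. So $\sigma$ is a permutation, and we take $\pi=\sigma^{-1}$ and $\phi_i=\varphi_{\pi(i)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inter}}

\begin{proof}
Let $\eta=E\circ G\circ F$, so that $H\circ\eta=G\circ F$ on $\Omega$, and fix $\omega\in\Omega$. For a $C^N$ map $u:\Omega\to\bbR^q$, let $\bar J(u)$ be the space of Taylor polynomials of degree $N$ at $\omega$ of polynomial functions of $u$, now with their constant terms. Put
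\[
\mu=\binom{N+q}q,\qquad\mu'=\binom{N+q-1}{q-1}.
\]
Then $\dim\bar J(u)\le\mu$, and the assumption on $N$ says that
\begin{equation}\label{eq:ratio}
\frac\mu{\mu'}=1+\frac Nq>b(b-1)+1\ge\binom{b+1}2.
\end{equation}

\medskip\noindent\textbf{Step I (two dimension bounds).}
Let $u^1,\dots,u^s$ be maps whose differentials span distinct $q$-dimensional spaces $U_1,\dots,U_s$ of linear forms. Write $\Sym^tU$ for the span of products of $t$ forms in $U$. Fix $j$, and for each $i<j$ choose a vector $v_i$ annihilated by $U_i$ but not by $U_j$. The operator $\prod_{i<j}\partial_{v_i}$ kills $\Sym^tU_i$ for $i<j$, and it maps $\Sym^tU_j$ onto $\Sym^{t-j+1}U_j$. So adding $\Sym^tU_j$ to the earlier spaces raises the dimension by at least $\dim\Sym^{t-j+1}U_j$. Summed over $0\le t\le N$, this is at least $\mu-(j-1)\mu'$. Filtering by order of vanishing gives
\begin{equation}\label{eq:blocklower}
\dim\sum_{j=1}^s\bar J(u^j)\ge s\mu-\binom s2\mu'.
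\end{equation}

Next suppose that $du$ has rank less than $q$ at $\omega$. After an affine change of coordinates, $u(\omega)=0$ and the last component of $u$ has zero differential. Let $n_j$ be the number of monomials of degree at most $N-j$ in $q-1$ variables. At most $n_0+n_2+n_4+\cdots$ monomials in $u$ have a nonzero Taylor polynomial. The $n_j$ are nonincreasing, $n_0=\mu'$ and $\sum_jn_j=\mu$. Hence
\begin{equation}\label{eq:blockfold}
\dim\bar J(u)\le(\mu+\mu')/2.
\end{equation}

\medskip\noindent\textbf{Step II (part (a)).}
Derivatives of $G$ that are not supported in a member of $\cS$ vanish. So, by nonlinearity, every polynomial in $s_S$ has the same derivatives of orders $1$ to $N$ at $F(\omega)$ as some $\lambda^\top G$. As before, $W=\sum_T\bar J(\eta_T)$ contains every $\bar J(\xi_S)$. Therefore
\[
b\mu-\binom b2\mu'\le\dim W\le b\mu.
\]
If some $d\eta_T$ had rank less than $q$, then \eqref{eq:blockfold} would give $\mu\le(b(b-1)+1)\mu'$. If its components spanned a $q$-dimensional space different from every $U_S$, then \eqref{eq:blocklower} with $s=b+1$ would give $\mu\le\binom{b+1}2\mu'$. Both contradict \eqref{eq:ratio}.

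So at every point the components of $d\eta_T$ span exactly one $U_S$. By continuity and connectedness, $S=\sigma(T)$ does not depend on the point. The submersions $\eta_T$ and $\xi_{\sigma(T)}$ have the same kernel everywhere, so locally each is the image of the other under a diffeomorphism, and $\bar J(\eta_T)=\bar J(\xi_{\sigma(T)})$. If $\sigma$ were not onto, then $\dim W\le(b-1)\mu$ and so $\mu\le\binom b2\mu'$, which is false. Take $\pi=\sigma^{-1}$.

\medskip\noindent\textbf{Step III (part (b)).}
Each latent index $j$ belongs to a fraction $q/m$ of the sets $T$. By part (a), the nonzero form $\ell=d\eta_j$ lies in at least that fraction of the spaces $U_S$. Suppose that $\ell$ is proportional to no $d\xi_i$.

Extend the notation $U_Y$ to all $Y\subseteq[m]$. If $|Y|<q$ and $i,i'\notin Y$ are distinct, then $U_{Y\cup\{i\}}\cap U_{Y\cup\{i'\}}=U_Y$, because $r\ge q+1$. So if $\ell\notin U_Y$, at most one $i$ has $\ell\in U_{Y\cup\{i\}}$. Drawing the elements of a uniformly random $S$ one at a time, we find that $\ell\notin U_S$ with probability at least
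\[
\prod_{t=2}^q\Big(1-\frac1{m-t+1}\Big)=\frac{m-q}{m-1}>1-\frac qm.
\]
This is a contradiction, so at every point $d\eta_j$ is a nonzero multiple of some $d\xi_i$. As in Step III of Appendix~\ref{app:main}, each $\eta_j$ is a strictly monotone function of one factor. Different latent variables belong to different factors. For $q=1$ this is part (a). For $q\ge2$, any two of them lie in a common block $T$, and $d\eta_T$ has full rank.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rough}}

\begin{proof}
Put $N=N^*(c,r)$ and $\rho=\kappa_r(c)$. We find a smooth model inside the solution set of $G(s)=H(z)$, apply the proof of Theorem~\ref{thm:main} to it, and extend the conclusion by analyticity.

\medskip\noindent\textbf{Step I (a smooth piece).}
The set $Z=\{(s,z):G(s)=H(z)\}$ is a real analytic subset of an open box. Every such set is a countable union of connected analytic submanifolds \citep[Section~2]{bierstone1988}. One of them, $M$, contains $(\xi,z)$ with positive probability.

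Let $S$ be a set of indices for which $\xi_S$ has a density. The image of $M$ under $(s,z)\mapsto s_S$ is not a null set. By Sard's theorem this map is a submersion somewhere on $M$, and by analyticity it is one on a dense open subset. So the coordinate functions $s_i$ satisfy (i) and (ii) of Assumption~\ref{ass:scm} on a dense open subset of $M$.

Assumption~\ref{ass:global} gives $\dim V_i\ge N$. By the Wronskian criterion, the first $N$ derivatives of $g_i$ are independent outside a discrete set. They lie in $V_i$, and these spaces are independent. So there is a small coordinate ball $\Omega\subseteq M$ on which Assumption~\ref{ass:scm} holds and $G$ is nonlinear of order $N$. Identity \eqref{eq:identity} holds on $\Omega$ for the functions $s_i$ and $z_j$. By Appendix~\ref{app:main}, after permuting the latent variables, $z_i=\phi_i(s_i)$ on $\Omega$ with $\phi_i'\ne0$.

\medskip\noindent\textbf{Step II (a global identity).}
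On the interval $s_i(\Omega)$ let $a_i=h_i\circ\phi_i-g_i$, and let $A\subseteq\bbR^d$ be the span of all values of all $a_i'$. For each $\lambda\in\bbR^d$, the function $\sum_i\lambda^\top a_i$ is a conservation law on $\Omega$, and it is zero exactly when $\lambda\perp A$. By Lemma~\ref{lem:laws}, $\dim A\le\rho$.

Let $P_i$ be a linear projection onto $V_i$ that kills the other $V_j$, and let $Q_i$ be $P_i$ followed by the quotient map $V_i\to V_i/P_iA$. For $j\ne i$, both $Q_ig_j$ and $Q_ia_j$ are constant. So $Q_ih_j$ is constant on an interval, and hence on its whole domain. Applying $Q_i$ to $G(s)=H(z)$ gives a constant vector $b_i$ with
\begin{equation}\label{eq:global}
Q_ig_i(s_i)=Q_ih_i(z_i)+b_i\qquad\text{for all }(s,z)\in Z.
\end{equation}

\medskip\noindent\textbf{Step III (inversion).}
Call two distinct points $y,y'\in I_i$ a bad pair if $g_i(y)-g_i(y')\in P_iA$. If there were $\rho+1$ disjoint bad pairs, their differences would be linearly dependent. We would then have $2\rho+2\le N+1$ affinely dependent points on the curve, contrary to Assumption~\ref{ass:global}. So a maximal family of disjoint bad pairs covers a finite set $X_i$, and $Q_ig_i$ is injective on $I_i\setminus X_i$.

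A continuous injection on this $\sigma$-compact set has a Borel inverse. Since $\xi_i\notin X_i$ almost surely, \eqref{eq:global} expresses $\xi_i$ as a Borel function of $z_i$. In particular the analytic map $Q_ih_i$ is not constant. Its level sets are therefore discrete, and \eqref{eq:global} gives the last claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unseen}}

\begin{proof}
The dimension bound is Lemma~\ref{lem:laws}. For a perfect autoencoder of width $m$, let $\Phi$ be the map on $I$ with $\Phi(s)_{\pi(i)}=\phi_i(s_i)$. By Theorem~\ref{thm:main} it is a diffeomorphism onto an open box, which lies in the domain of $H$. The error $\Delta=H\circ\Phi-G$ is additive and vanishes on $F(\Omega)$, so $\Delta\in\cR^d$. Conversely, every $\Delta\in\cR^d$ occurs: keep the encoder and use the decoder $(G+\Delta)\circ\Phi^{-1}$. This proves (a).

It follows that correctness on a set $X\subseteq I$ forces correctness on $I$ exactly when the evaluations at the points of $X$ span the dual space of $\cR$. The evaluations at all points of $I$ span it, so the smallest such $X$ has $\dim\cR$ elements.
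\end{proof}

\subsection{Proof of Theorem~\ref{thm:cons}}

\begin{proof}
(a) Suppose the claim fails for some $\gamma$. For every integer $\nu\ge1$ there are then $H_\nu\in\cH$ and a pair $(\xi^\nu,z^\nu)$, with the law of $\xi^\nu$ in $\cP$, such that
\[
\bbE\|G(\xi^\nu)-H_\nu(z^\nu)\|\le1/\nu,\qquad\Err_\nu(\xi^\nu,z^\nu)>\gamma.
\]
Pass to a subsequence along which the set of $m-c$ factors with bounded density is the same, $H_\nu\to H\in\cH$ uniformly, and $(\xi^\nu,z^\nu)$ converges in law on $K\times[0,1]^m$ to a pair $(\xi,z)$. Upper bounds on marginal densities pass to weak limits, so the law of $\xi$ is in $\cP$. Also $G(\xi)=H(z)$ almost surely.

Theorem~\ref{thm:rough} gives $\pi$ and Borel functions $\psi_i$, which we may take bounded. Lipschitz functions are dense in $L^1$ of any probability measure on $[0,1]$. So there are Lipschitz $\tilde\psi_i$ with $\sum_i\bbE|\xi_i-\tilde\psi_i(z_{\pi(i)})|<\gamma$. The integrand is continuous, so the same inequality holds for $(\xi^\nu,z^\nu)$ when $\nu$ is large. Once $\nu$ exceeds the Lipschitz constants of the $\tilde\psi_i$, this is a contradiction.

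(b) We have $|l_H-l_{H'}|\le\|H-H'\|_\infty$, and the losses are uniformly bounded on $G(K)$. Apply Hoeffding's inequality to a finite $\delta/12$-net of $\cH$. With probability at least $1-Ce^{-n/C}$, where $C$ does not depend on the law of $\xi$, the empirical and population means of $l_H$ differ by at most $\delta/4$ for all $H\in\cH$. On this event $\bbE\|x-\hat H(\hat E(x))\|\le\delta$, and (a) applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem[arXiv:2612.09318(2026)]{kan2026}
Global identifiability of shallow Kolmogorov--Arnold networks. Preprint, arXiv:2612.09318, 2026.

\bibitem[arXiv:2612.35140(2026)]{features2026}
Are feature discovery algorithms geometrically biased? Preprint, arXiv:2612.35140, 2026.

\bibitem[Bierstone and Milman(1988)]{bierstone1988}
E.~Bierstone and P.~D. Milman. Semianalytic and subanalytic sets. \emph{Publications Math\'ematiques de l'IH\'ES}, 67:5--42, 1988.

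\bibitem[Bol(1932)]{bol1932}
G.~Bol. On $n$-webs of curves in a plane. \emph{Bulletin of the American Mathematical Society}, 38:855--857, 1932.

\bibitem[Brady et~al.(2025)]{brady2025}
J.~Brady, J.~von K\"ugelgen, S.~Lachapelle, S.~Buchholz, T.~Kipf, and W.~Brendel. Interaction asymmetry: A general principle for learning composable abstractions. In \emph{ICLR}, 2025. arXiv:2411.07784.

\bibitem[Brehmer et~al.(2022)]{brehmer2022}
J.~Brehmer, P.~de~Haan, P.~Lippe, and T.~Cohen. Weakly supervised causal representation learning. In \emph{NeurIPS}, 2022.

\bibitem[Chern and Griffiths(1978)]{chern1978}
S.-S. Chern and P.~Griffiths. Abel's theorem and webs. \emph{Jahresbericht der Deutschen Mathematiker-Vereinigung}, 80:13--110, 1978.

\bibitem[Khemakhem et~al.(2020)]{khemakhem2020}
I.~Khemakhem, D.~Kingma, R.~Monti, and A.~Hyv\"arinen. Variational autoencoders and nonlinear ICA: A unifying framework. In \emph{AISTATS}, 2020.

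\bibitem[Lachapelle et~al.(2023)]{lachapelle2023}
S.~Lachapelle, D.~Mahajan, I.~Mitliagkas, and S.~Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. In \emph{NeurIPS}, 2023. arXiv:2307.02598.

\bibitem[Locatello et~al.(2019)]{locatello2019}
F.~Locatello, S.~Bauer, M.~Lucic, G.~R\"atsch, S.~Gelly, B.~Sch\"olkopf, and O.~Bachem. Challenging common assumptions in the unsupervised learning of disentangled representations. In \emph{ICML}, 2019.

\bibitem[Matthes et~al.(2025)]{matthes2025}
S.~Matthes, Z.~Han, and H.~Shen. Mechanistic independence: A principle for identifiable disentangled representations. arXiv:2509.22196, 2025.

\bibitem[Ng et~al.(2026)]{ng2026}
I.~Ng, S.~Xie, X.~Dong, P.~Spirtes, and K.~Zhang. Causal representation learning from general environments under nonparametric mixing. arXiv:2604.23800, 2026.

\bibitem[Ostrowski(1920)]{ostrowski1920}
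A.~Ostrowski. \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen. \emph{Mathematische Zeitschrift}, 8:241--298, 1920.

\bibitem[Pereira and Pirio(2015)]{pereira2015}
J.~V. Pereira and L.~Pirio. \emph{An Invitation to Web Geometry}. Springer, 2015.

\bibitem[Randriambololona(2015)]{randriam2015}
H.~Randriambololona. On products and powers of linear codes under componentwise multiplication. \emph{Contemporary Mathematics}, 637:3--78, 2015.

\bibitem[Shen et~al.(2022)]{shen2022}
X.~Shen, F.~Liu, H.~Dong, Q.~Lian, Z.~Chen, and T.~Zhang. Weakly supervised disentangled generative causal representation learning. \emph{Journal of Machine Learning Research}, 23:1--55, 2022. arXiv:2010.02637.

\bibitem[von K\"ugelgen et~al.(2023)]{kugelgen2023}
J.~von K\"ugelgen, M.~Besserve, L.~Wendong, L.~Gresele, A.~Keki\'c, E.~Bareinboim, D.~Blei, and B.~Sch\"olkopf. Nonparametric identifiability of causal representations from unknown interventions. In \emph{NeurIPS}, 2023.

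\bibitem[Wiedemer et~al.(2024)]{wiedemer2024}
T.~Wiedemer, J.~Brady, A.~Panfilov, A.~Juhos, M.~Bethge, and W.~Brendel. Provable compositional generalization for object-centric learning. In \emph{ICLR}, 2024. arXiv:2310.05327.

\bibitem[Yang et~al.(2021)]{yang2021}
M.~Yang, F.~Liu, Z.~Chen, X.~Shen, J.~Hao, and J.~Wang. CausalVAE: Disentangled representation learning via neural structural causal models. In \emph{CVPR}, 2021.

\end{thebibliography}

\end{document}
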